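\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bsy}{{\boldsymbol{y}}}
\newcommand{\bse}{{\boldsymbol{e}}}
\newcommand{\bsnu}{{\boldsymbol{\nu}}}
\newcommand{\bsmu}{{\boldsymbol{\mu}}}
\newcommand{\bsrho}{{\boldsymbol{\rho}}}
\newcommand{\bszeta}{{\boldsymbol{\zeta}}}
\newcommand{\bslambda}{{\boldsymbol{\lambda}}}
\newcommand{\bsgamma}{{\boldsymbol{\gamma}}}
\newcommand{\bsnull}{{\boldsymbol{0}}}

\title{A short proof of sparse polynomial approximation rates\\ for elliptic optimal control with lognormal coefficients}
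\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear-quadratic control problem with a parameter-dependent distributed control, governed by an elliptic PDE with coefficient $\exp(\sum_j y_j\kappa_j)$, where the $y_j$ are independent standard Gaussians. Let $0<p<2$, and suppose that $\sum_j\rho_j|\kappa_j|$ is bounded for a positive sequence with $(\rho_j^{-1})\in\ell^{2p/(2-p)}$. Chen and Ghattas proved that $N$ Hermite terms then approximate the optimal solution in mean square at the rate $N^{-(1/p-1/2)}$. We give a short, self-contained proof under the same hypothesis. The recursive estimate of parametric derivatives in the earlier argument is replaced by one application of Parseval's identity on a complex torus. We also recover their sparse quadrature bound $N^{-(1/p-1)}$, which gives convergence when $p<1$, under their exactness and boundedness conditions on the univariate rules.
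\end{abstract}

\section{Introduction}

When the coefficient of a PDE is a random field, the solution of an associated optimal control problem may depend on infinitely many random variables. Polynomial methods remain efficient in this situation if a small number of terms carries most of the polynomial chaos expansion. For uniformly distributed parameters, such sparsity was established for control problems by Kunoth and Schwab \cite{KS}. Chen and Ghattas \cite{CG} treated lognormal coefficients. Their hypothesis, Assumption \ref{ass:kappa} below, involves the functions $\kappa_j$ that represent the field only through a pointwise weighted sum. It therefore benefits from local supports, as in wavelet expansions. Two lines of earlier work bear on the proof of their result.

The first uses real variables. Following Hoang and Schwab \cite{HS}, Bachmayr, Cohen, DeVore and Migliorati \cite{BCDM} related Hermite coefficients to parametric derivatives. They proved $\ell^p$-summability for the diffusion equation under Assumption \ref{ass:kappa}, and \cite{CG} adapts their argument to the optimality system. One derives a PDE for each mixed derivative, limits the order in each variable by an auxiliary integer $r$, and rescales the weights according to $r$. One then groups the energies of the derivatives by total order, proves a convolution inequality between the groups, and solves it by induction. This recursion is the main work, and it is the simplest route we know of in the literature that reaches the full hypothesis.

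The second uses complex variables. D\~ung, Nguyen, Schwab and Zech \cite{DNSZ} continue the solution holomorphically and bound each derivative by Cauchy's estimate; see \cite{DHN,DHNS} for recent applications. This avoids the recursion, but the individual bounds must then be summed over all multi-indices, which calls for additional decay. Marcati, Schwab and Zech \cite{MSZ} extended the holomorphic approach to all $0<p<2$ and recovered the result of \cite{BCDM} for globally supported orthonormal systems. Their summability hypothesis is on the amplitudes of the individual terms of the expansion, and does not exploit local supports.

In this work, we observe that the summation need not cost anything. The solution takes values in a Hilbert space, so its supremum on a polydisc controls the \emph{sum of squares} of its weighted Taylor coefficients, by Parseval's identity. This gives the required derivative estimate in a few lines (Lemma \ref{lem:torus}). We never differentiate the PDE, and need neither the recursion nor the integer $r$. The result is the main theorem of \cite{CG} under its original hypothesis, for all $0<p<2$, with explicit, nested and downward closed index sets.

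Our contribution is this shortcut and the resulting proof. The rates are those of \cite{CG}. The use of weighted $\ell^2$ estimates comes from \cite{BCM,BCDM}, the passage from derivatives to Hermite coefficients and the product bound for the weights from \cite{BCDM}, and the continuation to a complex strip from \cite{DNSZ}. Selecting indices by their weights is standard \cite{Chen,MSZ}, and our quadrature argument follows \cite{Chen}. We prove all of these steps in the form needed here.

Section \ref{sec:setting} describes the control problem and its complex extension. Section \ref{sec:approx} contains the main theorem and its proof. Section \ref{sec:quad} treats sparse quadrature, and Section \ref{sec:conclusion} concludes.

\section{Problem setting}\label{sec:setting}

\subsection{Lognormal random coefficients}

Let $D\subset\bbR^d$ be a bounded Lipschitz domain, and write $\|\cdot\|_\infty$ for the norm of $L^\infty(D)$. Equip $Y=\bbR^\bbN$ with the product $\bsgamma$ of standard Gaussian measures, and denote the expectation by $\bbE$. Given real functions $\kappa_j\in L^\infty(D)$, the diffusion coefficient is $e^{\kappa(\bsy)}$, where
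\begin{equation}\label{eq:kappa}
\kappa(\bsy)=\sum_{j\ge1}y_j\kappa_j .
\end{equation}

\begin{assumption}\label{ass:kappa}
The exponents $p$ and $q$ satisfy $0<p<2$ and $1/q=1/p-1/2$, and $\bsrho=(\rho_j)_{j\geq1}$ is a positive sequence with
\[
\sum_{j\ge1}\rho_j^{-q}<\infty
\qquad\text{and}\qquad
\Big\|\sum_{j\ge1}\rho_j|\kappa_j|\Big\|_\infty<\infty .
\]
\end{assumption}

This assumption is in force throughout. Multiplying $\bsrho$ by a positive constant preserves it, so we normalize
\begin{equation}\label{eq:normal}
\Big\|\sum_{j\ge1}\rho_j|\kappa_j|\Big\|_\infty\le1 .
\end{equation}
Since $\rho_j\to\infty$, the number $\rho_*=\min_j\rho_j$ is positive. Set
\[
Y_0=\{\bsy\in Y: y_j/\rho_j\to0\},\qquad m(\bsy)=\max_{j\ge1}|y_j|/\rho_j\quad(\bsy\in Y_0).
\]
The set $Y_0$ contains all bounded sequences and is invariant under changes of finitely many coordinates. The following is a variant of \cite[Section 2]{BCDM}.

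\begin{lemma}\label{lem:moment}
We have $\bsgamma(Y_0)=1$ and $\bbE[e^{2m}]<\infty$. For $\bsy\in Y_0$, the series \eqref{eq:kappa} converges in $L^\infty(D)$ and $\|\kappa(\bsy)\|_\infty\le m(\bsy)$.
\end{lemma}

\begin{proof}
The sum $\sum_j|y_j/\rho_j|^q$ has finite expectation, so $\bsgamma(Y_0)=1$. By \eqref{eq:normal}, we have $\|\sum_{j=J}^{J'}y_j\kappa_j\|_\infty\le\sup_{j\ge J}|y_j|/\rho_j$, which proves the last sentence. Finally,
\[
e^{2m(\bsy)}\le e^2+\sum_{j\ge1}\rho_j^{-q}\,|y_j|^q\,e^{2|y_j|/\rho_*}.
\]
Indeed, if $m(\bsy)>1$, the term for an index attaining the maximum already dominates the left side. The right side has finite expectation.
\end{proof}

\subsection{Stochastic optimal control problem}

Let $V=H^1_0(D)$ with $\|u\|_V=\|\nabla u\|_{L^2(D)}$, and let $(\cdot,\cdot)$ be the inner product of $L^2(D)$. Fix $f,u_d\in L^2(D)$ and $\beta>0$. The problem studied in \cite{CG} is to minimize
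\begin{equation}\label{eq:cost}
\frac12\,\bbE\big[\|u-u_d\|_{L^2(D)}^2\big]+\frac\beta2\,\bbE\big[\|z\|_{L^2(D)}^2\big]
\end{equation}
over controls $z\in L^2_\bsgamma(Y,L^2(D))$, where the state $u(\bsy)\in V$ solves
\[
-\nabla\cdot(e^{\kappa(\bsy)}\nabla u(\bsy))=f+z(\bsy).
\]
For fixed $\bsy\in Y_0$, the cost under the expectation is a strictly convex quadratic function of $z(\bsy)$. Its gradient is $v(\bsy)+\beta z(\bsy)$, where the adjoint $v(\bsy)\in V$ solves
\[
-\nabla\cdot(e^{\kappa(\bsy)}\nabla v(\bsy))=u(\bsy)-u_d.
\]
The pointwise minimizer is thus characterized by $z=-v/\beta$.

\subsection{Optimality system, well-posedness, and holomorphy}

Let $W=V\times V$, with the Hilbert norm $\|(u,v)\|_W^2=\beta\|u\|_V^2+\|v\|_V^2$. We use the same notation for the complexified spaces. After $z$ is eliminated, the state and adjoint equations say that $w=(u,v)$ satisfies
\begin{equation}\label{eq:system}
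\int_De^{k}\big(\beta\nabla u\cdot\overline{\nabla\tilde u}+\nabla v\cdot\overline{\nabla\tilde v}\big)\,dx+(v,\tilde u)-(u,\tilde v)=\beta(f,\tilde u)-(u_d,\tilde v)
\end{equation}
for all $(\tilde u,\tilde v)\in W$, with $k=\kappa(\bsy)$. The right side is a functional $F$ of norm at most
\[
C_F=C_P\big(\sqrt\beta\,\|f\|_{L^2(D)}+\|u_d\|_{L^2(D)}\big),
\]
where $C_P$ is the Poincar\'e constant of $D$. We now allow $k$ to be complex.

\begin{lemma}\label{lem:holo}
For $k\in L^\infty(D;\bbC)$ with $\|\operatorname{Im}k\|_\infty<\pi/2$, problem \eqref{eq:system} has a unique solution $G(k)\in W$. The map $G$ is holomorphic on this strip, and
\begin{equation}\label{eq:apriori}
\|G(k)\|_W\le\frac{C_F\,e^{\|k\|_\infty}}{\cos\|\operatorname{Im}k\|_\infty}.
\end{equation}
\end{lemma}

\begin{proof}
Take $(\tilde u,\tilde v)=(u,v)$. Since $(v,u)-(u,v)$ is purely imaginary, the real part of the left side of \eqref{eq:system} is at least $e^{-\|k\|_\infty}\cos(\|\operatorname{Im}k\|_\infty)\|w\|_W^2$. The Lax--Milgram lemma gives existence, uniqueness and \eqref{eq:apriori}. The operator $T(k)$ defined by the left side is a continuous affine function of $e^k\in L^\infty(D;\bbC)$. The exponential and operator inversion are holomorphic, hence so is $G(k)=T(k)^{-1}F$.
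\end{proof}

For $\bsy\in Y_0$, define $w(\bsy)=G(\kappa(\bsy))$, which is real by uniqueness. The map $w$ is measurable, being the pointwise limit of continuous functions of finitely many variables. It satisfies $\|w\|_W\le C_Fe^{m}$, so $w\in L^2_\bsgamma(Y,W)$ by Lemma \ref{lem:moment}. The pointwise minimizer $z=-v/\beta$ is therefore admissible, and it is the unique minimizer of \eqref{eq:cost}. We call $w$ the optimal solution.

\section{Sparse polynomial approximation}\label{sec:approx}

\subsection{Hermite polynomial chaos}

Let $\cF$ be the set of finitely supported sequences of nonnegative integers, with unit vectors $\bse_j$ and componentwise order $\preceq$. Factorials, powers, binomial coefficients and derivatives $\partial^\bsmu$ with respect to $\bsy$ have their usual multi-index meaning. A set $\Lambda\subset\cF$ is \emph{downward closed} if $\bsmu\preceq\bsnu\in\Lambda$ implies $\bsmu\in\Lambda$.

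If $\varphi$ is the standard normal density, the orthonormal Hermite polynomials are $H_n=(-1)^n\varphi^{(n)}/(\sqrt{n!}\,\varphi)$. In particular,
\begin{equation}\label{eq:rodrigues}
(H_n\varphi)'=-\sqrt{n+1}\,H_{n+1}\varphi .
\end{equation}
The products $H_\bsnu(\bsy)=\prod_jH_{\nu_j}(y_j)$, $\bsnu\in\cF$, are an orthonormal basis of $L^2_\bsgamma(Y)$. Hence
\[
w=\sum_{\bsnu\in\cF}w_\bsnu H_\bsnu\quad\text{in }L^2_\bsgamma(Y,W),\qquad w_\bsnu=\bbE[wH_\bsnu].
\]

\subsection{Sparse polynomial approximation}

For a finite set $\Lambda\subset\cF$, put $S_\Lambda w=\sum_{\bsnu\in\Lambda}w_\bsnu H_\bsnu$. We select $\Lambda$ by means of the weights
\begin{equation}\label{eq:b}
b_\bsnu=\sum_{\bsmu\preceq\bsnu}\binom{\bsnu}{\bsmu}\frac{\bsrho^{2\bsmu}}{\bsmu!}
=\prod_{j\ge1}\Bigg(\sum_{l=0}^{\nu_j}\binom{\nu_j}{l}\frac{\rho_j^{2l}}{l!}\Bigg).
\end{equation}
The following theorem contains \cite[Theorem 3.1]{CG}.

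\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:kappa}, there are nested, downward closed sets $\Lambda_N\subset\cF$ with $|\Lambda_N|=N$, and a constant $C$ independent of $N$, such that
\[
\|w-S_{\Lambda_N}w\|_{L^2_\bsgamma(Y,W)}\le CN^{-s},\qquad s=\frac1p-\frac12,\quad N\ge1.
\]
One may take for $\Lambda_N$ the indices of the $N$ smallest weights $b_\bsnu$.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:weighted} and \ref{lem:weights} below show that
\[
\sum_{\bsnu\in\cF}b_\bsnu\|w_\bsnu\|_W^2\le M^2<\infty
\qquad\text{and}\qquad
B_0:=\sum_{\bsnu\in\cF}b_\bsnu^{-q/2}<\infty .
\]
By the second bound, $\cF$ can be listed in order of nondecreasing weight. Let $\Lambda_N$ consist of the first $N$ indices. It is downward closed because $b_\bsnu$ is strictly increasing in each $\nu_j$. For $\bsnu\notin\Lambda_N$ we have $Nb_\bsnu^{-q/2}\le B_0$, that is,
\begin{equation}\label{eq:tail}
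b_\bsnu^{-1}\le(B_0/N)^{2/q}.
\end{equation}
Consequently,
\[
\|w-S_{\Lambda_N}w\|^2_{L^2_\bsgamma(Y,W)}=\sum_{\bsnu\notin\Lambda_N}\|w_\bsnu\|_W^2\le M^2(B_0/N)^{2/q}.
\]
Since $1/q=s$, the theorem holds with $C=MB_0^{1/q}$.
\end{proof}

\subsection{Summability of the Hermite coefficients}

It remains to prove the two bounds. The first lemma is the step that replaces the recursion in \cite{BCDM,CG}.

\begin{lemma}\label{lem:torus}
At every $\bsy\in Y_0$, the map $w$ is smooth in any finite set of coordinates, and
\begin{equation}\label{eq:torus}
\sum_{\bsmu\in\cF}\frac{\bsrho^{2\bsmu}}{(\bsmu!)^2}\,\|\partial^\bsmu w(\bsy)\|_W^2\le36\,C_F^2\,e^{2m(\bsy)} .
\end{equation}
\end{lemma}

\begin{proof}
Fix $J\geq1$, and for $\bszeta\in\bbC^J$ consider
\[
g(\bszeta)=G\Big(\kappa(\bsy)+\sum_{j=1}^J\zeta_j\rho_j\kappa_j\Big).
\]
By \eqref{eq:normal}, the sum has $L^\infty$ norm at most $\max_j|\zeta_j|$. Lemma \ref{lem:holo} shows that $g$ is holomorphic for $\max_j|\zeta_j|<\pi/2$, and that on the torus $|\zeta_1|=\dots=|\zeta_J|=1$,
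\[
\|g(\bszeta)\|_W\le\frac{C_F\,e^{m(\bsy)+1}}{\cos1}\le6\,C_F\,e^{m(\bsy)}.
\]
For real $\bszeta$ we have $g(\bszeta)=w(\bsy+\sum_j\zeta_j\rho_j\bse_j)$. Thus $w$ is smooth in $y_1,\dots,y_J$, and the Taylor coefficient of $g$ at $\bszeta^\bsmu$ is $\bsrho^\bsmu\partial^\bsmu w(\bsy)/\bsmu!$.

The Taylor series converges uniformly on the torus, where the monomials are orthonormal for the uniform probability measure. Since $W$ is a Hilbert space, the squared norms of the coefficients add up to the mean of $\|g\|_W^2$ over the torus. This proves \eqref{eq:torus} with the sum restricted to $\bsmu$ supported in $\{1,\dots,J\}$. Let $J\to\infty$.
\end{proof}

Integration by parts transfers this estimate to the Hermite coefficients, as in \cite[Section 3]{BCDM}.

\begin{lemma}\label{lem:weighted}
With $M^2=36\,C_F^2\,\bbE[e^{2m}]<\infty$, we have
$\sum_{\bsnu\in\cF}b_\bsnu\|w_\bsnu\|_W^2\le M^2$.
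\end{lemma}

\begin{proof}
Each $\partial^\bsmu w$ is measurable, as a limit of difference quotients, and is bounded by a multiple of $e^m$ by \eqref{eq:torus}. So it is square integrable, and it grows at most exponentially in $y_j$ when the other coordinates are fixed. Integration by parts in $y_j$ therefore produces no boundary terms, and \eqref{eq:rodrigues} gives
\[
\bbE[\partial^{\bsmu+\bse_j}w\,H_\bslambda]=\sqrt{\lambda_j+1}\;\bbE[\partial^\bsmu w\,H_{\bslambda+\bse_j}],\qquad\bslambda\in\cF .
\]
Iterating, we find $\bbE[\partial^\bsmu w\,H_{\bsnu-\bsmu}]=\sqrt{\bsnu!/(\bsnu-\bsmu)!}\;w_\bsnu$ for $\bsnu\succeq\bsmu$. Parseval's identity in the Hermite basis now yields
\[
\bbE\big[\|\partial^\bsmu w\|_W^2\big]=\bsmu!\sum_{\bsnu\succeq\bsmu}\binom{\bsnu}{\bsmu}\|w_\bsnu\|_W^2 .
\]
Multiply by $\bsrho^{2\bsmu}/(\bsmu!)^2$ and sum over $\bsmu$. The left side is at most $M^2$ by \eqref{eq:torus}. The right side equals $\sum_\bsnu b_\bsnu\|w_\bsnu\|_W^2$ by \eqref{eq:b}.
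\end{proof}

The next lemma concerns only the weights. Theorem \ref{thm:main} uses $\tau=0$, and Section \ref{sec:quad} uses $\tau=6$.

\begin{lemma}\label{lem:weights}
For every $\tau\ge0$,
\[
B_\tau:=\sum_{\bsnu\in\cF}b_\bsnu^{-q/2}\prod_{j\ge1}(1+\nu_j)^\tau<\infty .
\]
\end{lemma}

\begin{proof}
The $j$th factor in \eqref{eq:b} equals $1$ if $\nu_j=0$. If $\nu_j=n\ge1$, it is at least $\rho_j^2a_n$, where
\begin{equation}\label{eq:a}
a_n=\sum_{l=1}^n\binom nl\frac{\rho_*^{2l-2}}{l!}>0.
\end{equation}
Keeping only the term with a fixed $l$ shows that $a_n$ grows faster than any power of $n$. Hence $K=\sum_{n\ge1}(1+n)^\tau a_n^{-q/2}$ is finite, and
\[
B_\tau\le\prod_{j\ge1}\big(1+K\rho_j^{-q}\big)\le\exp\Big(K\sum_{j\ge1}\rho_j^{-q}\Big)<\infty .\qedhere
\]
\end{proof}

This completes the proof of Theorem \ref{thm:main}. The $\ell^p$-summability result of \cite{CG} follows as well.

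\begin{theorem}\label{thm:lp}
Under Assumption \ref{ass:kappa}, $\sum_{\bsnu\in\cF}\|w_\bsnu\|_W^p\le M^pB_0^{1-p/2}<\infty$.
\end{theorem}

\begin{proof}
Write $\|w_\bsnu\|_W^p=(b_\bsnu\|w_\bsnu\|_W^2)^{p/2}\,b_\bsnu^{-p/2}$ and apply H\"older's inequality with exponents $2/p$ and $2/(2-p)$, noting that $p/(2-p)=q/2$.
\end{proof}

\begin{remark}
Cauchy's estimate, used for the diffusion equation in \cite[Lemma 3.9]{DNSZ}, bounds each term of \eqref{eq:torus} by the right side. Lemma \ref{lem:torus} bounds the whole sum by the same quantity. This is why one polydisc, with the radii of Assumption \ref{ass:kappa}, is enough.
\end{remark}

\begin{remark}
The weights \eqref{eq:b} differ from those of \cite{BCDM,CG} by the factor $1/l!$ and the absence of a cutoff $l\le r$. They are the Laguerre values $\prod_jL_{\nu_j}(-\rho_j^2)$. Laguerre weights arise in a related way in Thangavelu's Gutzmer formula for Hermite expansions \cite{Th}, which we do not use.
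\end{remark}

\section{Sparse quadrature}\label{sec:quad}

We now deduce the second convergence result of \cite{CG}, which concerns the computation of $\bbE[w]$.

\subsection{Sparse quadrature}

Let $(Q_n)_{n\ge0}$ be quadrature rules for the standard Gaussian measure on $\bbR$, each with finitely many nodes. We impose the conditions used in \cite{Chen,CG}.

\begin{assumption}\label{ass:quad}
The rule $Q_0$ has a single node $t\in\bbR$. For all $n,l\ge0$, the rule $Q_n$ integrates polynomials of degree at most $n$ exactly, and $|Q_n[H_l]|\le2$.
\end{assumption}

With $Q_{-1}=0$ and a finite set $\Lambda\subset\cF$, define
\[
\triangle_n=Q_n-Q_{n-1},\qquad\triangle_\bsnu=\bigotimes_{j\ge1}\triangle_{\nu_j},\qquad Q_\Lambda=\sum_{\bsnu\in\Lambda}\triangle_\bsnu .
\]
Since $\triangle_0$ is evaluation at $t$, the rule $Q_\Lambda$ is a finite linear combination of evaluations at sequences that are eventually equal to $t$. These lie in $Y_0$, so $Q_\Lambda[w]$ is well defined.

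\subsection{Dimension-independent convergence}

\begin{theorem}\label{thm:quad}
Under Assumptions \ref{ass:kappa} and \ref{ass:quad}, there are nested, downward closed sets $\Lambda_N$ with $|\Lambda_N|=N$, and a constant $C$ independent of $N$, such that
\[
\|\bbE[w]-Q_{\Lambda_N}[w]\|_W\le CN^{-s},\qquad s=\frac1p-1,\quad N\geq1 .
\]
For $p<1$, which is the range in which this bound gives convergence, the sets of Theorem \ref{thm:main} may be used.
\end{theorem}

\begin{proof}
Let $\Lambda$ be finite, nonempty and downward closed, and put $c_\bsnu=\prod_j(1+\nu_j)^3$.

\emph{Step 1: Hermite polynomials.} Exactness gives $\triangle_n[H_l]=0$ for $n>l$. Thus $\sum_n|\triangle_n[H_l]|$ equals $1$ for $l=0$, and is at most $2+4l\le(1+l)^3$ for $l\ge1$. Taking products, we obtain
\[
|Q_\Lambda[H_\bsnu]|\le c_\bsnu,\qquad\bsnu\in\cF.
\]
If $\bsnu\in\Lambda$, then $Q_\Lambda[H_\bsnu]=\sum_{\bsmu\preceq\bsnu}\triangle_\bsmu[H_\bsnu]$, which telescopes to $\prod_jQ_{\nu_j}[H_{\nu_j}]=\bbE[H_\bsnu]$.

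\emph{Step 2: termwise integration.} The nodes form a null set, so convergence in $L^2_\bsgamma$ does not by itself allow us to apply $Q_\Lambda$ termwise. We first reduce to finitely many variables. Let $\cF_J$ be the set of indices supported in $\{1,\dots,J\}$, choose $J$ with $\Lambda\subset\cF_J$, and set
\[
\bsy^J=(y_1,\dots,y_J,t,t,\dots),\qquad w^J(\bsy)=w(\bsy^J).
\]
Then $Q_\Lambda[w]=Q_\Lambda[w^J]$, and the Hermite coefficients $w^J_\bsnu$ vanish outside $\cF_J$.

Since $m(\bsy^J)\le m(\bsy)+|t|/\rho_*$, the map $w^J$ satisfies \eqref{eq:torus} with an extra factor $e^{2|t|/\rho_*}$. The proof of Lemma \ref{lem:weighted} therefore gives $\sum_\bsnu b_\bsnu\|w^J_\bsnu\|_W^2\le M_t^2$, where $M_t=e^{|t|/\rho_*}M$. By the Cauchy--Schwarz inequality and the lower bound involving \eqref{eq:a},
\begin{equation}\label{eq:abs}
\sum_{\bsnu\in\cF_J}c_\bsnu\|w^J_\bsnu\|_W\le M_t\prod_{j=1}^J\Big(1+\rho_j^{-2}\sum_{n\ge1}\frac{(1+n)^6}{a_n}\Big)^{1/2}<\infty .
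\end{equation}
Cram\'er's inequality \cite[22.14.17]{AS} states, in our normalization, that $|H_n(x)|\le1.09\,e^{x^2/4}$ for all $n\geq0$ and $x\in\bbR$. Hence the Hermite series of $w^J$ converges locally uniformly on $\bbR^J$. Its sum and $w^J$ are continuous and agree almost everywhere, so they agree everywhere. We may thus apply $Q_\Lambda$ termwise. Using Step 1 and $\bbE[H_\bsnu]=0$ for $\bsnu\ne\bsnull$, we get
\begin{equation}\label{eq:quaderr}
\|\bbE[w^J]-Q_\Lambda[w]\|_W\le\sum_{\bsnu\in\cF_J\setminus\Lambda}c_\bsnu\|w^J_\bsnu\|_W\le M_t\Big(\sum_{\bsnu\in\cF_J\setminus\Lambda}\frac{c_\bsnu^2}{b_\bsnu}\Big)^{1/2}.
\end{equation}

\emph{Step 3: the rate.} Suppose that $p<1$, so that $q<2$, and let $\Lambda=\Lambda_N$ be as in Theorem \ref{thm:main}. By \eqref{eq:tail} and Lemma \ref{lem:weights},
\[
\sum_{\bsnu\notin\Lambda_N}\frac{c_\bsnu^2}{b_\bsnu}
=\sum_{\bsnu\notin\Lambda_N}c_\bsnu^2\,b_\bsnu^{-q/2}\,b_\bsnu^{-(1-q/2)}
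\le B_6\,(B_0/N)^{2/q-1}=B_6\,(B_0/N)^{2s}.
\]
For $\bsy\in Y_0$, we have $\|\kappa(\bsy^J)-\kappa(\bsy)\|_\infty\le\sup_{j>J}|y_j-t|/\rho_j\to0$, and so $w^J(\bsy)\to w(\bsy)$. Since $\|w^J\|_W\le C_Fe^{m+|t|/\rho_*}$, dominated convergence gives $\bbE[w^J]\to\bbE[w]$. Letting $J\to\infty$ in \eqref{eq:quaderr} proves the bound with $C=M_tB_6^{1/2}B_0^s$.

If $1\le p<2$, then $s\le0$ and it suffices to keep the error bounded. Take $\Lambda_N=\{n\bse_1:0\le n<N\}$ and $J=1$. By \eqref{eq:abs} and \eqref{eq:quaderr}, the rules $Q_{\Lambda_N}[w]$ are bounded uniformly in $N$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under Assumption \ref{ass:kappa}, the dimension-independent Hermite approximation rate of \cite{CG} follows from the Lax--Milgram lemma on a complex strip and two applications of Parseval's identity, one on a torus and one in Gaussian space. The same weighted estimate gives the quadrature bound under Assumption \ref{ass:quad}. The equation enters only through Lemma \ref{lem:holo}, so a corresponding holomorphy bound is what would be needed to treat other optimality systems in this way. We have not considered deterministic controls, control constraints or other risk measures.

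\begin{thebibliography}{99}

\bibitem{AS}
M.~Abramowitz and I.~A. Stegun, editors.
\newblock {\em Handbook of Mathematical Functions}.
\newblock National Bureau of Standards, 1964.

\bibitem{BCDM}
M.~Bachmayr, A.~Cohen, R.~DeVore, and G.~Migliorati.
\newblock Sparse polynomial approximation of parametric elliptic PDEs. Part II: lognormal coefficients.
\newblock {\em ESAIM Math. Model. Numer. Anal.}, 51(1):341--363, 2017.

\bibitem{BCM}
M.~Bachmayr, A.~Cohen, and G.~Migliorati.
\newblock Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients.
\newblock {\em ESAIM Math. Model. Numer. Anal.}, 51(1):321--339, 2017.

\bibitem{Chen}
P.~Chen.
\newblock Sparse quadrature for high-dimensional integration with Gaussian measure.
\newblock {\em ESAIM Math. Model. Numer. Anal.}, 52(2):631--657, 2018.

\bibitem{CG}
P.~Chen and O.~Ghattas.
\newblock Sparse polynomial approximation for optimal control problems constrained by elliptic PDEs with lognormal random coefficients.
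\newblock arXiv:1903.05547, 2019.

\bibitem{DHNS}
D.~D\~ung, H.~Harbrecht, V.~K. Nguyen, and C.~Schwab.
\newblock Elliptic PDEs on log-Gaussian shapes: sparsity and finite element discretization.
\newblock arXiv:2603.24056, 2026.

\bibitem{DHN}
D.~D\~ung, V.~H. Hoang, and V.~K. Nguyen.
\newblock Sparsity for parametric PDEs with log-gamma random inputs and applications.
\newblock arXiv:2603.14813, 2026.

\bibitem{DNSZ}
D.~D\~ung, V.~K. Nguyen, C.~Schwab, and J.~Zech.
\newblock {\em Analyticity and Sparsity in Uncertainty Quantification for PDEs with Gaussian Random Field Inputs}.
\newblock Lecture Notes in Mathematics 2334, Springer, 2023. arXiv:2201.01912.

\bibitem{HS}
V.~H. Hoang and C.~Schwab.
\newblock $N$-term Wiener chaos approximation rates for elliptic PDEs with lognormal Gaussian random inputs.
\newblock {\em Math. Models Methods Appl. Sci.}, 24(4):797--826, 2014.

\bibitem{KS}
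A.~Kunoth and C.~Schwab.
\newblock Analytic regularity and GPC approximation for control problems constrained by linear parametric elliptic and parabolic PDEs.
\newblock {\em SIAM J. Control Optim.}, 51(3):2442--2471, 2013.

\bibitem{MSZ}
C.~Marcati, C.~Schwab, and J.~Zech.
\newblock Sparsity for infinite-parametric holomorphic functions on Gaussian spaces.
\newblock arXiv:2504.21639, 2025.

\bibitem{Th}
S.~Thangavelu.
\newblock An analogue of Gutzmer's formula for Hermite expansions.
\newblock arXiv:0704.2834, 2007.

\end{thebibliography}

\end{document}
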